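# A Shortcut to the Regret Bound for Warm-Start Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Thompson Sampling can be warm started from any Gaussian prior, and Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) gave a high-probability regret bound for the resulting learner. The established route to such bounds is indirect. It estimates the chance that a sample is both optimistic and concentrated, passes to conditionally expected confidence widths, and returns to realised widths by a martingale inequality. This paper replaces those three steps with one pathwise inequality and a Chernoff bound for coin tosses. The proof is self-contained, and the only tail bound it imports is Markov's inequality. It recovers the published constants and improves the dependence on the optimism probability from $1/p$ to $1/\sqrt p$. The published statement omits a condition on the prior that its derivation uses. We show that the statement is false without some such condition, and prove a version valid for every prior.

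**Keywords:** multi-armed bandits, warm-start, Thompson Sampling, regret analysis

## 1. Introduction

A contextual bandit learner must pay for its own training data, and it pays most in the early rounds. Where earlier data or expert knowledge exists, one would like to start the learner from it (Li, Chu, Langford and Schapire, 2010). Thompson Sampling (Thompson, 1933) suits this purpose because such knowledge can be placed in its prior. Oetomo et al. (2023) developed the idea for Linear Thompson Sampling (LinTS). Their main result, Theorem 2, bounds the regret of Warm Start LinTS by amending the analysis of Abeille and Lazaric (2017).

The difficulty in analysing LinTS lies in the rounds where the sampled parameter is pessimistic. Agrawal and Goyal (2013) handled these by dividing arms into saturated and unsaturated ones. Abeille and Lazaric (2017) used gradients of the support function and conditioned on an optimistic sample, an argument that Janz, Litvak and Szepesvári (2024) generalised. The simplest high-probability analysis we know is that of Lee and Oh (2024), who replace the convex analysis and the conditioning by Markov's inequality. All four proofs compare regret with the conditionally expected width of the pulled arm, and then need a martingale inequality to remove the expectation.

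Other analyses address different statements. Hamidi and Bayati (2020) bound the expected regret through the squared distance to a baseline, the largest lower confidence bound, and we build on this idea. Perneczky, Abeille and Janz (2026) use the Poincaré inequality for Gaussian perturbations. Kitamura, Liu and Szepesvári (2026) shorten the analysis by changing the algorithm.

This paper keeps the algorithm and the full class of perturbations. We exhibit a number, fixed before the round's sample is drawn, that controls how pessimistic the sample can be. Whenever a certain coin of bias at least $p$ lands heads, this number is at most twice the width of the pulled arm. As the number is fixed before the toss, the heads account for a proportionate share of its sum of squares, and the regret bound follows.

Our contributions are:

- a short proof of a regret bound for Warm Start LinTS, valid for every prior and for adaptively chosen contexts, which relies on no result from the bandit literature (Theorem 3);
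- a derivation from it of both published inequalities, with their constants and confidence level (Corollary 4); and
- an example showing that the condition left implicit in the published statement cannot be dropped (Proposition 5).

## 2. Background: Warm-Start Linear Thompson Sampling

Fix a horizon $T$ and an unknown $\theta_\star\in\mathbb R^d$. Each round $t\in[T]$ has three stages:

1. a finite set $\mathcal X_t\subset\mathbb R^d$ of contexts, one per arm, is revealed, and it may depend on the entire past;
2. the learner pulls some $x_t\in\mathcal X_t$;
3. the learner receives the reward $r_t=\theta_\star^\top x_t+\epsilon_t$.

Let $x_t^\star$ be the first arm maximising $\theta_\star^\top x$ over $\mathcal X_t$. The gap of an arm is $\Delta_t(x)=\theta_\star^\top(x_t^\star-x)\ge0$, and the regret is $Reg(T)=\sum_t\Delta_t(x_t)$. Sums over $t$ run from $1$ to $T$.

Pre-training supplies a guess $\hat\mu$ and a positive definite matrix $V_1$, both regarded as fixed. Oetomo et al. take $V_1=R^2(\Sigma_\mu+\alpha^{-1}I)^{-1}$, for a covariance $\Sigma_\mu$ and a drift parameter $\alpha$, but this form plays no role here. Their assumptions are as follows, with $R,S>0$ known.

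- **(A1)** Every context satisfies $\|x\|\le1$.
- **(A2)** $\|\theta_\star-\hat\mu\|\le S$.
- **(A3)** $\mathbb E[e^{a\epsilon_t}\mid\mathcal F_t^x]\le e^{a^2R^2/2}$ for all $a\in\mathbb R$, where $\mathcal F_t^x$ is generated by the prior knowledge and $x_1,r_1,\dots,r_{t-1},x_t$.

Exploration is driven by a distribution $\mathcal D^{TS}$ on $\mathbb R^d$. For constants $p,c,c'>0$, a draw $\eta\sim\mathcal D^{TS}$ must satisfy:

- **(D1)** $\mathbb P(u^\top\eta\ge1)\ge p$ for every unit vector $u$.
- **(D2)** $\mathbb P(\|\eta\|\le\rho(q))\ge1-q$ for every $q\in(0,1)$, where $\rho(q)=\sqrt{cd\log(c'd/q)}$.

Given $\delta\in(0,1)$, put $\delta'=\delta/(4T)$ and define

$$V_t=V_1+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=\hat\mu+V_t^{-1}\sum_{s<t}(r_s-\hat\mu^\top x_s)x_s, \tag{1}$$

$$\beta_t=R\sqrt{\log\frac{\det V_t}{\det V_1}+2\log\frac1{\delta'}}+\sqrt{\lambda_{\max}(V_1)}\,S,\qquad \gamma_t=\beta_t\,\rho(\delta'). \tag{2}$$

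Both $\beta_t$ and $\gamma_t$ are nondecreasing in $t$.

> **Algorithm 1** Warm Start LinTS (Oetomo et al., 2023, Algorithm 2)
>
> For $t=1,\dots,T$:
>
> 1. Observe $\mathcal X_t$ and compute $V_t,\hat\theta_t,\beta_t$ from (1) and (2).
> 2. Draw $\eta_t\sim\mathcal D^{TS}$, independently of everything so far.
> 3. Set $\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t$.
> 4. Pull $x_t\in\arg\max_{x\in\mathcal X_t}\tilde\theta_t^\top x$ and observe $r_t$.

Write $\|x\|_V=\sqrt{x^\top Vx}$ and $\lambda=\lambda_{\min}(V_1)$. The *width* of an arm is $w_t(x)=\|x\|_{V_t^{-1}}$, which is at most $\lambda^{-1/2}$ by (A1). Let

$$W=\sum_t w_t(x_t)^2,\qquad L=\log\frac{\det V_{T+1}}{\det V_1}.$$

Following Abeille and Lazaric (2017), split $Reg(T)=R^{TS}(T)+R^{RLS}(T)$, where

$$R^{TS}(T)=\sum_t D_t,\quad D_t=\theta_\star^\top x_t^\star-\tilde\theta_t^\top x_t,\qquad R^{RLS}(T)=\sum_t(\tilde\theta_t-\theta_\star)^\top x_t .$$

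Theorem 2 of Oetomo et al. asserts that, with probability at least $1-\delta$,

$$R^{TS}(T)\le\frac{4\gamma_T}{p}\left(\sqrt{2TL}+\sqrt{\frac{8T}{\lambda}\log\frac4\delta}\right), \tag{3}$$

$$R^{RLS}(T)\le(\beta_T+\gamma_T)\sqrt{2TL}. \tag{4}$$

Their statement writes $R^2V_1$ for the initial design matrix, and $\beta_T(\delta')$ and $\gamma_T(\delta')$ for the radii in (2).

**Remark 1.** The published derivation invokes $W\le2L$, which does not hold for every prior. If $T=1$ and $x_1$ is a unit eigenvector of $V_1$ for $\lambda$, then $W=\kappa L$, where

$$\kappa=\frac{1}{\lambda\log(1+1/\lambda)} .$$

That step therefore presupposes $\kappa\le2$. Since $\kappa$ decreases in $\lambda$, this condition holds for all $\lambda\ge2/5$. Abeille and Lazaric (2017, Proposition 2) assume $\lambda\ge1$ at the same point. We prove (3) and (4) whenever $\kappa\le2$, and we prove them for every prior with $\kappa L$ in place of $2L$.

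## 3. Bounding the Regret of Warm-Started Linear Bandits

We first prove a bound in terms of $W$, then read off the published constants, and finally examine what happens when $\lambda$ is small.

### 3.1. Thompson Sampling

Two probabilistic facts are needed. The first is the usual confidence ellipsoid, which Appendix A proves with one Gaussian integral.

**Proposition 1.** *For each $t$, with probability at least $1-\delta'$, we have $\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t$.*

The second concerns the number and the coin described in the introduction. With $g_t=\beta_t+\gamma_t$, these are

$$m_t=\min_{x\in\mathcal X_t}\left\{\frac{\Delta_t(x)}{g_t}+w_t(x)\right\},\qquad B_t=\mathbb 1\left\{\eta_t^\top V_t^{-1/2}x_t^\star\ge w_t(x_t^\star)\right\}.$$

Let $\mathcal H_t$ be the history just before $\eta_t$ is drawn. Then $m_t$ is $\mathcal H_t$-measurable, and trying $x=x_t^\star$ shows that $0\le m_t\le\lambda^{-1/2}$. The vector $V_t^{-1/2}x_t^\star$ is $\mathcal H_t$-measurable with norm $w_t(x_t^\star)$, so (D1) gives $\mathbb P(B_t=1\mid\mathcal H_t)\ge p$. (If $x_t^\star=0$, then $B_t=1$.) These facts hold whether or not $\hat\theta_t$ is accurate.

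**Lemma 2.** *With probability at least $1-\delta/2$,*

$$\frac p2\sum_t m_t^2\le\sum_t B_tm_t^2+\frac1\lambda\log\frac2\delta. \tag{5}$$

*Proof.* Let $z_t=\lambda m_t^2\in[0,1]$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,

$$\mathbb E[e^{-B_tz_t}\mid\mathcal H_t]\le1-p(1-e^{-z_t})\le e^{-pz_t/2}.$$

Hence $\mathbb E\exp\big(\sum_t(p/2-B_t)z_t\big)\le1$ by the tower rule, and Markov's inequality gives (5). □

**Theorem 3 (Warm Start LinTS Regret Bound).** *Assume (A1)–(A3), (D1) and (D2). For every positive definite $V_1$, with probability at least $1-\delta$, Algorithm 1 satisfies both*

$$R^{TS}(T)\le(\beta_T+\gamma_T)\sqrt{\frac{2T}{p}\left(4W+\frac1\lambda\log\frac2\delta\right)}\qquad\text{and}\qquad R^{RLS}(T)\le(\beta_T+\gamma_T)\sqrt{TW}.$$

*Proof.* Outside an event of probability at most $\delta/2+2T\delta'=\delta$, inequality (5) holds and, for all $t\le T$,

$$\|\hat\theta_t-\theta_\star\|_{V_t}\le\beta_t,\qquad\|\eta_t\|\le\rho(\delta').$$

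Fix such an outcome. The rest of the proof is deterministic.

The triangle inequality gives $\|\tilde\theta_t-\theta_\star\|_{V_t}\le g_t$, so

$$|(\tilde\theta_t-\theta_\star)^\top x|\le g_tw_t(x)\quad\text{for all }x. \tag{6}$$

Summing at $x=x_t$ and applying Cauchy–Schwarz yields $R^{RLS}(T)\le g_T\sqrt{TW}$.

Because $x_t$ maximises $\tilde\theta_t^\top x$,

$$D_t=\min_{x\in\mathcal X_t}\left\{\Delta_t(x)-(\tilde\theta_t-\theta_\star)^\top x\right\}, \tag{7}$$

with the minimum attained at $x_t$. Using (6) first for every arm and then for $x_t$, we obtain the key inequality

$$D_t\;\le\;g_tm_t\;\le\;\Delta_t(x_t)+g_tw_t(x_t)\;\le\;D_t+2g_tw_t(x_t). \tag{8}$$

If $B_t=1$, then

$$(\tilde\theta_t-\theta_\star)^\top x_t^\star\ge(\hat\theta_t-\theta_\star)^\top x_t^\star+\beta_tw_t(x_t^\star)\ge0 .$$

In that case, taking $x=x_t^\star$ in (7) gives $D_t\le0$, and (8) gives $m_t\le2w_t(x_t)$. Thus $\sum_tB_tm_t^2\le4W$. By (8), Cauchy–Schwarz and (5),

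$$R^{TS}(T)\le g_T\sum_tm_t\le g_T\sqrt{T\sum_tm_t^2}\le g_T\sqrt{\frac{2T}p\left(4W+\frac1\lambda\log\frac2\delta\right)}.\qquad\square$$

### 3.2. Recovering the Published Bound

**Corollary 4.** *Under the assumptions of Theorem 3, with probability at least $1-\delta$, inequalities (3) and (4) hold with $W$ in place of $2L$. Moreover, $W\le\kappa L$ always. In particular, (3) and (4) hold as published whenever $\kappa\le2$.*

*Proof.* We have $\det V_{t+1}=(1+w_t(x_t)^2)\det V_t$. By concavity, $a\le\kappa\log(1+a)$ for $a\in[0,1/\lambda]$. Summing at $a=w_t(x_t)^2$ gives $W\le\kappa L$.

To compare constants, we check that $\sqrt{2p}\le\min\{1,\rho(\delta')\}$. Applying (D1) to $u$ and $-u$ gives $\mathbb P(\|\eta\|\ge1)\ge2p$. Hence $2p\le1$, and (D2) with $q=p$ forces $\rho(p)\ge1$. Also $c'd\ge1$, as $\rho$ is real on $(0,1)$, and $2p\log(1/p)\le2/e<\log4\le\log(1/\delta')$. Therefore

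$$2p\le2p\,\rho(p)^2=cd\left(2p\log(c'd)+2p\log\frac1p\right)\le\rho(\delta')^2 .$$

So each of $\beta_T$ and $\gamma_T$ is at most $\gamma_T/\sqrt{2p}$, and Theorem 3 gives

$$R^{TS}(T)\le\frac{2\gamma_T}{p}\sqrt{T\left(4W+\frac1\lambda\log\frac2\delta\right)}\le\frac{4\gamma_T}{p}\left(\sqrt{TW}+\sqrt{\frac{T}{4\lambda}\log\frac2\delta}\right).$$

The last term is smaller than its counterpart in (3). The bound on $R^{RLS}(T)$ is already in the required form. □

### 3.3. A Regret Lower Bound for Diffuse Priors

The proof is now complete. This subsection shows that the restriction in Remark 1 cannot be removed by a better argument or by splitting the regret differently.

**Proposition 5.** *Fix $\delta\in(0,1)$ and let $\mathcal D^{TS}$ be standard Gaussian, with $p=\mathbb P(\mathcal N(0,1)\ge1)$ and $c=c'=2$. For all large $T$ there is an instance satisfying (A1)–(A3), with $\lambda=1/T$, on which $Reg(T)$ exceeds the sum of the right-hand sides of (3) and (4) with probability $1-O(1/T)$.*

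*Proof.* Take

$$n=T^3,\quad d=n+1,\quad V_1=I/T,\quad R=1,\quad S=T^{3/2},\quad\theta_\star=\hat\mu=\tfrac12T^3e_1,$$

and let the noise be zero, so that $\hat\theta_t=\theta_\star$ throughout. In every round the arms are $e_1$ and the vectors $(0,\pm1,\dots,\pm1)/\sqrt n$.

Here $L\le T\log(1+T)$, so $T\le\beta_t=O(T)$ and $\gamma_T=O(T^{5/2}\sqrt{\log T})$. The right-hand sides of (3) and (4) are therefore $O(T^{7/2}\log T)$.

Write $V_t^{-1/2}=\sqrt T(I-A_t)$. The symmetric matrix $A_t$ is $\mathcal H_t$-measurable, has rank below $T$, and has eigenvalues in $[0,1]$. Hence $\mathbb E\|A_t\eta_t\|^2\le T$. Let $v_t\neq e_1$ be the arm whose last $n$ signs match those of $\eta_t$. Then $(v_t-e_1)^\top\eta_t$ has mean $\sqrt{2n/\pi}>0.79\sqrt n$ and variance at most $2$. By the Markov and Chebyshev inequalities, with probability $1-O(T^2/n)$, every round satisfies

$$\|A_t\eta_t\|\le0.1\sqrt n\qquad\text{and}\qquad(v_t-e_1)^\top\eta_t\ge0.7\sqrt n .$$

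On this event, since $\|v_t-e_1\|=\sqrt2$ and $\beta_t\sqrt{Tn}\ge T^3$,

$$(v_t-e_1)^\top\tilde\theta_t\ge-\tfrac12T^3+\beta_t\sqrt{Tn}\,\big(0.7-0.1\sqrt2\big)>0 .$$

So $e_1$ is never pulled, and $Reg(T)=T^4/2$. □

## 4. Comparison with Earlier Proofs

Like the proofs of Abeille and Lazaric (2017) and Lee and Oh (2024), ours uses a confidence ellipsoid, a bound on $\|\eta_t\|$ and the determinant identity. The difference lies in the treatment of $R^{TS}(T)$.

**Steps Removed.** Inequality (8) and Lemma 2 replace three steps of those proofs.

- *Optimism jointly with concentration.* They bound from below the conditional probability, on a good history, that the sample is both optimistic and inside an ellipsoid. Obtaining this by subtracting the failure probability requires $\delta'$ to be small relative to $p$. Our coin is a half-space event, so (D1) applies directly and the good events meet only in a union bound.
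- *Passage to expected widths.* They bound $D_t$ through a conditional expectation over the next sample, by conditioning on optimism or by a conditional Markov inequality. We never take an expectation of the pulled arm's width, since (8) concerns the sample actually drawn.
- *Return to realised widths.* They remove that expectation with a martingale deviation inequality. Here concentration is applied to the coins, and takes two lines from first principles.

Changing context sets, random radii and non-isotropic priors need no additional argument.

**Ideas Borrowed.** The quantity $g_tm_t$ equals $\theta_\star^\top x_t^\star-\max_x\{\theta_\star^\top x-g_tw_t(x)\}$. This is the distance to the baseline of Hamidi and Bayati (2020), with the intervals centred at $\theta_\star$ instead of at an estimate. It is also a relative of the least uncertain unsaturated arm of Agrawal and Goyal (2013). Squaring the distance, which produces $1/\sqrt p$, follows Hamidi and Bayati's analysis in expectation.

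Lemma 2 is the classical Chernoff argument for adapted variables (see Freedman, 1973). The bound $W\le\kappa L$ is the elliptical potential argument, and Appendix A is the method of mixtures, both as used by Abbasi-Yadkori, Pál and Szepesvári (2011). Mixtures that incorporate a prior mean appear in Flynn, Reeb, Kandemir and Peters (2023).

**What Is Added.** Centring at $\theta_\star$ makes $m_t$ bounded on every history. This allows the Chernoff argument to be applied to the coins with no good event attached, and leaves the remainder of the proof pathwise.

## 5. Conclusions and Future Work

The regret bound for Warm Start LinTS follows from two exponential-moment calculations and inequality (8). The resulting guarantee holds for every prior, and it implies the published one under the condition that the published derivation requires.

**Adaptive Drift.** Oetomo et al. leave open the regret of a learner that re-estimates $\alpha$ in every round. Lemma 2 and the passage from (6) to (8) need only that $V_t$ and $\beta_t$ be fixed before $\eta_t$ is drawn, with $V_t\succeq\lambda I$ for a fixed $\lambda>0$. For such a learner, what remains is to find a valid confidence radius and to bound $W$.

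## A. Proof of the Warm-Start Confidence Ellipsoid

We prove Proposition 1. By (1),

$$Z_t:=V_t(\hat\theta_t-\theta_\star)=V_1(\hat\mu-\theta_\star)+\sum_{s<t}\epsilon_sx_s .$$

Completing the square gives

$$M_t:=\int_{\mathbb R^d}\exp\left(\frac{u^\top Z_t}{R}-\frac{\|u\|_{V_t}^2}{2}\right)du=\frac{(2\pi)^{d/2}}{\sqrt{\det V_t}}\exp\left(\frac{\|\hat\theta_t-\theta_\star\|_{V_t}^2}{2R^2}\right).$$

The integrand is $\mathcal F_t^x$-measurable. Passing from $t$ to $t+1$ multiplies it by $\exp\big(\epsilon_tu^\top x_t/R-(u^\top x_t)^2/2\big)$, whose conditional mean is at most $1$ by (A3). Hence $\mathbb EM_t\le M_1$ by Tonelli's theorem.

By Markov's inequality, $M_t\le M_1/\delta'$ with probability at least $1-\delta'$. Taking logarithms,

$$\|\hat\theta_t-\theta_\star\|_{V_t}^2\le\|\hat\mu-\theta_\star\|_{V_1}^2+R^2\left(\log\frac{\det V_t}{\det V_1}+2\log\frac1{\delta'}\right).$$

The first term on the right is at most $\lambda_{\max}(V_1)S^2$ by (A2), so the right-hand side is at most $\beta_t^2$. □

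## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011), 'Improved algorithms for linear stochastic bandits', *Advances in Neural Information Processing Systems* **24**, 2312–2320.

Abeille, M. and Lazaric, A. (2017), 'Linear Thompson sampling revisited', *Electronic Journal of Statistics* **11**(2), 5165–5197.

Agrawal, S. and Goyal, N. (2013), Thompson sampling for contextual bandits with linear payoffs, *in* 'International Conference on Machine Learning', pp. 127–135. Revised version, arXiv:1209.3352.

Flynn, H., Reeb, D., Kandemir, M. and Peters, J. (2023), 'Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures', arXiv:2309.14298.

Freedman, D. (1973), 'Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product', *Annals of Probability* **1**(6), 910–925.

Hamidi, N. and Bayati, M. (2020), 'A general theory of the stochastic linear bandit and its applications', arXiv:2002.05152.

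Janz, D., Litvak, A. E. and Szepesvári, C. (2024), 'Ensemble sampling for linear bandits: small ensembles suffice', *Advances in Neural Information Processing Systems* **37**. arXiv:2311.08376.

Kitamura, T., Liu, S. and Szepesvári, C. (2026), 'Randomized exploration for linear bandits via absolute perturbations', arXiv:2606.28616.

Lee, H. and Oh, M.-h. (2024), 'Improved regret of linear ensemble sampling', arXiv:2411.03932.

Li, L., Chu, W., Langford, J. and Schapire, R. E. (2010), A contextual-bandit approach to personalized news article recommendation, *in* 'WWW'.

Oetomo, B., Perera, R. M., Borovica-Gajic, R. and Rubinstein, B. I. P. (2023), 'Cutting to the chase with warm-start contextual bandits', *Knowledge and Information Systems* **65**.

Perneczky, T., Abeille, M. and Janz, D. (2026), 'Variance-sensitive Thompson sampling for generalised linear bandits, revisited', arXiv:2606.00431.

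Thompson, W. R. (1933), 'On the likelihood that one unknown probability exceeds another in view of the evidence of two samples', *Biometrika* **25**(3–4), 285–294.
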